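# ALMOST STATIONARY POINTS OF NONCONVEX VARIATIONAL INTEGRALS AND GAP-FREE HIGHER-ORDER SYMMETRIC DUALITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $J(x,y)$ be a variational integral of standard $p$-growth, with zero Dirichlet data on a bounded Lipschitz domain of any dimension. We prove that $\inf\|J'\|=0$ whenever $J$ is bounded below in $x$ for one value of $y$ and bounded above in $y$ for one value of $x$. No convexity, Legendre condition, coercivity or compactness is assumed. The same method shows that every coercive divergence-form system of standard growth has dense range, without monotonicity or ellipticity. We then study a parametric higher-order symmetric pair of multiobjective fractional variational problems with support functions. Under quadratic growth, the above boundedness condition, and conditions on the denominators and higher-order terms, strong and converse duality hold for the closures of the value sets. For one objective with a bounded denominator, the boundedness condition follows from feasibility and the pseudoinvexity hypotheses of weak duality, and the optimal values agree.

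**Mathematics Subject Classification.** 49N15, 49J35, 35J62, 90C29, 90C32.

**Keywords.** Variational problems, higher-order symmetric duality, saddle point theorem, nonmonotone systems, laminates.

## 1. Introduction

Symmetric duality, which goes back to Dorn [7] and Dantzig *et al.* [4], builds a minimization problem and a maximization problem from a single kernel. Mond and Hanson [16] carried it over to the calculus of variations. Kim and Lee [12] replaced convexity by pseudoinvexity, and Kailey and Gupta [11] treated nondifferentiable multiobjective fractional problems. Second and higher-order duals were introduced by Mangasarian [14], and Chen [3] studied second-order duals of variational problems. Recently, Dhingra *et al.* [5] combined these features in one model under higher-order pseudoinvexity.

The strong duality theorem of [5], like its predecessors, assumes that an optimal solution exists and is nondegenerate. It leaves open the question that the duality theorem of linear programming settles: if both problems are feasible and the hypotheses of weak duality hold, must the optimal values agree? Higher-order variables can absorb a small residual in the Euler–Lagrange equations at a small cost. Thus the real question is whether the kernel has almost stationary points. The difficulty is that pseudoinvexity supplies neither weak semicontinuity nor ellipticity.

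The sandwich theorem of Silva [19] and Schechter [17] produces such points when one of the two variables ranges over a finite-dimensional space. Schechter [18] allows both spaces to be infinite-dimensional if the derivative is weak-to-weak continuous. This generally fails for integrands that are not quadratic in the gradient. For divergence-form systems, the existence theorems of Leray and Lions [13] and Hungerbühler [10] need some form of monotonicity. Without it, Galerkin's method gives residuals that tend to zero only weakly, as in the generalized solutions of [9]. Weakly small residuals do not close a duality gap.

We obtain residuals that are small in norm. Our results concern integrands and systems of standard growth with zero Dirichlet data, in any number of dependent and independent variables.

1. If $J(\cdot,y_0)$ is bounded below and $J(x_0,\cdot)$ is bounded above, then $\inf\|J'\|=0$ (Theorem 3.4). Unlike [17–19], we do not locate the level of the almost stationary points.
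2. Every coercive system has dense range in $W^{-1,p'}$ (Theorem 3.6). It need not be surjective (Example 5.3).
3. For a variant of the model of [5], under assumptions (A1)–(A3) of Section 4, every positive vector whose parametric kernel is bounded as in item 1 is a limit of primal values or of dual values (Theorem 4.2). Strong and converse duality follow, up to closure.

The main tool is a random partition whose averaging operator almost commutes with the Helmholtz projection. Functions that are constant on its cells are preserved by pointwise nonlinearities, and nearly preserved by that projection. The geometry, in which a small fraction of the domain is removed at each of many scales, is borrowed from differential effective medium theory [1,15]. The use of independent phases at separated frequencies follows Bourgain [2]. Concentrations are removed as in Fonseca *et al.* [8].

Section 2 fixes the notation. Section 3 constructs the partition and proves the first two results. Section 4 contains the duality theorems, Section 5 gives examples, and Section 6 concludes.

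## 2. Notations and preliminaries

Let $\Omega\subset\mathbb R^d$, $d\ge1$, be a bounded Lipschitz domain, let $1<p<\infty$, and put $p'=p/(p-1)$. We write $Z=W_0^{1,p}(\Omega;\mathbb R^N)$ and $\|z\|=\|\nabla z\|_p$. Splitting the components into two groups gives $Z=X\times Y$ and $z=(x,y)$.

After rescaling, we assume $\overline\Omega\subset(0,1)^d$. We regard $\Omega$ as a subset of the torus $\mathbb T^d$ and extend functions by zero. The letter $c$ denotes constants that may change from line to line.

**Definition 2.1.** An operator $A:Z\to Z^*$ is *admissible* if
$$\langle Az,\phi\rangle=\int_\Omega\{a(t,z,\nabla z)\cdot\nabla\phi+b(t,z,\nabla z)\cdot\phi\}\,dt,$$
where $a,b$ are measurable in $t$ and continuous in $(z,\xi)$, and
$$|a(t,z,\xi)|+|b(t,z,\xi)|\le\kappa(t)+c(|z|+|\xi|)^{p-1},\qquad \kappa\in L^{p'}(\Omega).\tag{1}$$
A functional $J(z)=\int_\Omega f(t,z,\nabla z)\,dt$ is *admissible* if $f$ is measurable in $t$ and $C^1$ in $(z,\xi)$, $f(\cdot,0,0)$ is integrable, and $(a,b)=(f_\xi,f_z)$ satisfies (1).

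Admissible operators are bounded and continuous. An admissible functional is $C^1$, and its derivative is an admissible operator.

**Definition 2.2.** A functional $J$ on $X\times Y$ is of *saddle type* if, for some $x_0$ and $y_0$,
$$\inf_xJ(x,y_0)>-\infty,\qquad \sup_yJ(x_0,y)<\infty.$$

The support function of a nonempty compact convex set $B$ is $\mathcal S(x|B)=\max_{w\in B}x\cdot w$. Its regularization $\mathcal S_\delta(x|B)=\max_{w\in B}(x\cdot w-\frac\delta2|w|^2)$ is $C^1$, and
$$\nabla\mathcal S_\delta\in B,\qquad \mathcal S-c\delta\le\mathcal S_\delta\le x\cdot\nabla\mathcal S_\delta\le\mathcal S.\tag{2}$$

We use the Acerbi–Fusco Lipschitz truncation in the form given in [6]. Here $\mathcal M$ is the Hardy–Littlewood maximal operator.

**Lemma 2.3** ([6]). *Let $z\in Z$, $L>0$ and $h=\mathcal M|z|+\mathcal M|\nabla z|$, so that $\|h\|_p\le c\|z\|$. There is $z^L\in Z$ such that $z^L=z$ and $\nabla z^L=\nabla z$ a.e. on $\{h\le L\}$, and*
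$$|z^L|+|\nabla z^L|\le c\min(h,L).$$
*The constants depend only on $\Omega,N,p$.*

The next lemma is a quantitative finite-dimensional form of the sandwich theorem [17,19].

**Lemma 2.4.** *Let $V_1\times V_2$ be a finite-dimensional normed space with $\|(0,y)\|\le\|(x,y)\|$. Let $I$ be $C^1$, with $I(x,0)\ge-M$ and $I(0,y)\le M$ for all $x,y$, where $M>0$. For each $r>0$ there is $z$ with $\|z\|\le6M/r$ and $\|I'(z)\|\le r$.*

*Proof.* Put $s=2M/r$, and suppose that $\|I'\|>r$ on the closed ball of radius $3s$. A partition of unity gives a smooth vector field $W$ with $\|W\|\le1$ everywhere and $\langle I',W\rangle<-r$ on that ball. Its time-$s$ map $\gamma=(\gamma_1,\gamma_2)$ moves points by at most $s$.

Brouwer's theorem, applied to $y\mapsto y-\gamma_2(0,y)$ on $\{\|(0,y)\|\le2s\}$, gives $y$ with $\gamma_2(0,y)=0$. The trajectory of $(0,y)$ stays in the ball of radius $3s$. Hence $-M\le I(\gamma(0,y))<M-rs=-M$, a contradiction. □

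## 3. Almost stationary points

Let $\Theta=\mathbb T^{\mathbb N}$, with its Haar probability measure. We consider functions of $(t,\omega)\in\mathbb T^d\times\Theta$. The symbol $\mathbb E$ denotes integration in $\omega$, and $\|\cdot\|_q$ is the $L^q$ norm on the product.

The operators $\nabla$, $T=\Delta^{-1}\operatorname{div}$ and $P=\nabla T$ act in $t$, row by row on matrix fields. Both $T$ and $P$ are bounded on $L^q$ for $1<q<\infty$, and
$$T\nabla z=z-\int_{\mathbb T^d}z\,dt.$$
The Fourier symbol of $P$ is $P(k)=kk^T/|k|^2$, with $P(0)=0$. For $k,k'\ne0$, the norm of $P(k)-P(k')$ is the sine of the angle between $k$ and $k'$. Thus
$$\|P(k)-P(k')\|\le|k-k'|/|k|.\tag{3}$$

**Lemma 3.1.** *There is a sequence of countable measurable partitions of $\mathbb T^d\times\Theta$ with the following properties. Each cell of the $n$-th partition lies in a set $Q\times\Theta$, where $Q$ is a cube of diameter at most $1/n$. If $E_n$ is the operator of averaging over the cells, then for every $1<q<\infty$:*

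(a) *$PE_n-E_nP\to0$ in operator norm on $L^q$;*

(b) *$T(E_n-\mathbb E)\to0$ in operator norm on $L^q$;*

(c) *$\|E_nz-\mathbb Ez\|_q\le o(1)(\|z\|_q+\|\nabla z\|_q)$, where $o(1)$ does not depend on $z$.*

*Proof.* We construct a partition for each $0<\varepsilon<1/4$, and then take $\varepsilon=1/(n+4)$. In Steps 1–4, all norms are $L^2$ norms and functions may be complex-valued.

*Step 1. The partition.* Put $\rho=\varepsilon^2$, and let $\chi$ be the indicator function of $[0,\rho)\subset\mathbb T$. For $\theta\in\Theta$, let $\tau(\theta)$ be the first $j\ge1$ with $\chi(\theta_j)=1$. It is finite almost everywhere. Set
$$S_j=\mathbf 1_{\{\tau\ge j\}}\quad(j\ge0),\qquad H_j=S_j\,(\chi(\theta_j)-\rho)\quad(j\ge1).$$
The function $S_j$ depends only on $\theta_1,\dots,\theta_{j-1}$. Choose a trigonometric polynomial $\tilde S_j$ in these variables with $\|\tilde S_j-S_j\|\le\varepsilon\|S_j\|$, taking $\tilde S_0=\tilde S_1=1$. Put $\tilde H_j=\tilde S_j(\chi(\theta_j)-\rho)$.

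Fix $K_0\ge1/\varepsilon$. Suppose that $K_{j-1}$ and the integers $\Lambda_1,\dots,\Lambda_{j-1}$ have been chosen. Let $L_j$ be the largest value of $|\nu\cdot\Lambda|=|\sum_l\nu_l\Lambda_l|$ over the frequencies $\nu$ of $\tilde S_j$. Choose, in this order:

(i) a grid $\mathcal Q_j$ of cubes of diameter at most $\varepsilon$, such that averaging over the cubes changes every trigonometric polynomial $g(t)$ with frequencies $|k|\le K_{j-1}$ by at most $\varepsilon\|g\|$;

(ii) a number $K_j\ge\max(2K_{j-1},L_j/\varepsilon)$, such that deleting the frequencies $|k|>K_j$ changes every $\mathcal Q_j$-step function $g$ by at most $\varepsilon\|g\|$;

(iii) an integer $\Lambda_j\ge L_j+K_j/\varepsilon$.

The choices (i) and (ii) are possible because the spaces of functions concerned are finite-dimensional.

Now substitute $\theta_j=\omega_j+\Lambda_jt_d$. The map $(t,\omega)\mapsto(t,\theta)$ is a measure-preserving bijection. The cells of the partition are
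$$\{t\in Q,\ \tau(\theta)=j\},\qquad j\ge1,\quad Q\in\mathcal Q_j.$$
Let $E$ be the corresponding averaging operator.

Write $e_k(t)$ and $e_\nu(\theta)$ for the characters, and $\mathbf e$ for the last coordinate vector of $\mathbb R^d$. In the original variables $(t,\omega)$, the character $e_k(t)e_\nu(\theta)$ has $t$-frequency
$$k+(\nu\cdot\Lambda)\mathbf e.\tag{4}$$
The operator $P$ multiplies it by the symbol at (4). The operator $\mathbb E$ preserves it if $\nu=0$ and annihilates it otherwise.

*Step 2. Expansion of a step function.* Let $w=Ew$ and $\|w\|=1$. Then $w=\sum_j\mathbf 1_{\{\tau=j\}}g_j(t)$, where $g_j$ is a $\mathcal Q_j$-step function. Delete from each $g_j$ the frequencies $|k|>K_j$, and call the result $w^1$. By (ii), $\|w-w^1\|\le\varepsilon$.

For $k\in\mathbb Z^d$, let $i=i(k)$ be the least $i\ge0$ with $|k|\le K_{i+1}$. The coefficient of $e_k$ in $w^1$ is a function of $\tau$ that vanishes on $\{\tau\le i\}$.

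The functions $S_{i+1},H_{i+1},H_{i+2},\dots$ form an orthogonal basis of the space of such functions. They are orthogonal because $H_l$ has mean zero in $\theta_l$. They are complete because $\mathbf 1_{\{\tau=l\}}=H_l+\rho S_l$ and $S_{l+1}=S_l-\mathbf 1_{\{\tau=l\}}$. We may therefore write
$$w^1=\sum_ke_k\Big(\alpha_kS_{i(k)+1}+\sum_{l>i(k)}\beta_{kl}H_l\Big),$$
and define
$$w^2=\sum_ke_k\Big(\alpha_k\tilde S_{i(k)}+\sum_{l>i(k)}\beta_{kl}\tilde H_l\Big).$$
Since $\|S_j-S_{j+1}\|\le\varepsilon\|S_j\|$, we have
$$\|\tilde S_i-S_{i+1}\|+\|\tilde S_i-S_{i+2}\|\le c\varepsilon\|S_{i+1}\|,\qquad\|\tilde H_l-H_l\|\le\varepsilon\|H_l\|.\tag{5}$$
The errors $\tilde S_i-S_{i+1}$ and $\tilde H_l-H_l$, $l>i$, are again mutually orthogonal. Hence $\|w-w^2\|\le c\varepsilon$.

The terms of $w^2$ have disjoint Fourier supports. Put $s=\nu\cdot\Lambda$. By (ii) and (iii), their frequencies satisfy
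$$\begin{aligned}&\nu=0&&\text{in }e_k\tilde S_0,\\ &|s|\le\varepsilon|k|,\quad|k|>K_1&&\text{in }e_k\tilde S_{i(k)},\ i(k)\ge1,\\ &|s|\ge K_l/\varepsilon,\quad|k|\le K_l&&\text{in }e_k\tilde H_l,\ l>i(k).\end{aligned}\tag{6}$$

*Step 3. The commutator.* By (3), (4) and (6), the symbol of $P$ is within $\varepsilon$ of $P(k)$ on the first two kinds of terms. On the third kind it is within $\varepsilon$ of $P(\mathbf e)$. Put $\gamma_k=(P(k)-P(\mathbf e))\alpha_k$, so that $|\gamma_k|\le|\alpha_k|$. Parseval's identity gives
$$Pw^2=P(\mathbf e)w^2+\sum_ke_k\gamma_k\tilde S_{i(k)}+O(\varepsilon).$$
Using (5), we obtain
$$Pw=P(\mathbf e)w+h+O(\varepsilon),\qquad h=\sum_ke_k\gamma_kS_{i(k)+2},\qquad\|h\|\le1.$$

The function $P(\mathbf e)w$ is constant on cells. On $\{\tau=j\}$, only the terms with $i(k)\le j-2$ occur in $h$. There $h$ is a trigonometric polynomial in $t$ with frequencies $|k|\le K_{j-1}$. Thus $\|h-Eh\|\le\varepsilon$ by (i).

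We have proved that $\|(I-E)PE\|\le c\varepsilon$. The commutator $PE-EP$ is this operator minus its adjoint, so $\|PE-EP\|\le c\varepsilon$.

*Step 4. Low frequencies.* In the variables $(t,\omega)$, let $\Pi$ be the projection onto $t$-frequencies of length at most $K_0$. By (6), every character of $w^2$ with $\nu\ne0$ has frequency (4) of length greater than $K_0$. Therefore $\Pi(I-\mathbb E)w^2=0$, and $\|\Pi(I-\mathbb E)E\|\le c\varepsilon$.

Also, $\|(E-I)\mathbb E\Pi\|\le\varepsilon$ by (i). Taking the adjoint in the first estimate and adding the second, we get $\|(E-\mathbb E)\Pi\|\le c\varepsilon$. Since $\|z-\Pi z\|\le\varepsilon\|\nabla z\|$, it follows that
$$\|(E-\mathbb E)z\|\le c\varepsilon(\|z\|+\|\nabla z\|).\tag{7}$$

*Step 5. Other exponents.* Let $T_0z=\int_{\mathbb T^d}z\,dt$. Each of $T$, $T^*$ and $T_0$ maps $L^2(\mathbb T^d)$ boundedly into $W^{1,2}(\mathbb T^d)$. By Step 3, (7) and duality, the operators
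$$PE-EP,\qquad T(E-\mathbb E),\qquad(E-\mathbb E)T,\qquad(E-\mathbb E)T_0$$
have norm $O(\varepsilon)$ on $L^2$. On every $L^q$, $1<q<\infty$, they are bounded uniformly in $\varepsilon$. By Riesz–Thorin interpolation, their norms tend to zero on every such $L^q$. This proves (a) and (b). Part (c) follows from $z=T_0z+T\nabla z$. □

Let $\mathbf Z=L^p(\Theta;Z)$, with norm $\|z\|=\|\nabla z\|_p$, and put $R_n=I-E_n$. Let $\mathcal K$ be the set of $\phi\in\mathbf Z$ with $|\nabla\phi|\le1$ a.e. These functions are uniformly bounded. We next construct finitely many test functions that represent all of $\mathcal K$.

**Lemma 3.2.** *There are positive numbers $\varepsilon_n\to0$ and finite sets $\Psi_n\subset\mathbf Z$ such that $\|R_n\nabla\psi\|_p\le\varepsilon_n$ for all $\psi\in\Psi_n$, and such that every $\phi\in\mathcal K$ admits $\psi\in\Psi_n$ with*
$$\|\nabla\psi-E_n\nabla\phi\|_p+\|\psi-E_n\phi\|_p\le\varepsilon_n.\tag{8}$$

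*Proof.* All errors below are measured in $L^p$ and are uniform in $\phi\in\mathcal K$. Put $\bar\phi=\mathbb E\phi$ and $\tilde\psi=TE_n\nabla\phi+T_0\bar\phi$. By Lemma 3.1(a) and (b),
$$\nabla\tilde\psi=E_n\nabla\phi+o(1),\qquad\|\tilde\psi-\bar\phi\|_p\le\delta_n$$
for some positive $\delta_n\to0$.

Let $\chi_n=\min\{1,\operatorname{dist}(t,\mathbb T^d\setminus\Omega)/\sqrt{\delta_n}\}$, and set $\psi=\bar\phi+\chi_n(\tilde\psi-\bar\phi)\in\mathbf Z$. Then
$$\nabla\psi-E_n\nabla\phi=(1-\chi_n)(\nabla\bar\phi-E_n\nabla\phi)+\chi_n(\nabla\tilde\psi-E_n\nabla\phi)+(\tilde\psi-\bar\phi)\otimes\nabla\chi_n.$$
The first term is bounded by $2$ and vanishes at distance greater than $\sqrt{\delta_n}+1/n$ from $\partial\Omega$. Hence all three terms are $o(1)$. Moreover, $\psi-E_n\phi=o(1)$ by Lemma 3.1(c). Since $R_nE_n=0$, we also have $R_n\nabla\psi=o(1)$.

For fixed $n$, the pairs $(E_n\nabla\phi,E_n\phi)$ are uniformly bounded and constant on countably many cells. They therefore form a totally bounded subset of $L^p$. Choose a finite $1/n$-net of these pairs, and let $\Psi_n$ consist of the corresponding functions $\psi$. □

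The following proposition turns finitely many averaged inequalities into a bound on the full residual.

**Proposition 3.3.** *Let $A$ be admissible and let $r>0$. Suppose that $(z_n)$ is bounded in $\mathbf Z$, that $\|R_n\nabla z_n\|_p\to0$, and that*
$$\mathbb E\langle Az_n,\psi\rangle\le r\|\psi\|+o(1)\quad\text{uniformly for }\psi\in\Psi_n.\tag{9}$$
*Then $\inf_{z\in Z}\|Az\|\le c_0r$, where $c_0$ depends only on $\Omega,N,p$.*

*Proof.* *Step 1. The fluxes are almost constant on cells.* By Lemma 3.1(b),
$$(I-T_0)(z_n-\mathbb Ez_n)=T(E_n-\mathbb E)\nabla z_n+TR_n\nabla z_n\to0\quad\text{in }L^p.$$
The function $z_n-\mathbb Ez_n$ vanishes for $t\notin\Omega$, a set of positive measure. Hence its mean in $t$ tends to zero, and so does the function itself. Lemma 3.1(c) now gives $\|R_nz_n\|_p\to0$.

Let $a_n=a(t,z_n,\nabla z_n)$ and $b_n=b(t,z_n,\nabla z_n)$, extended by zero outside $\Omega$. They are bounded in $L^{p'}$. We claim that
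$$\|R_na_n\|_1+\|R_nb_n\|_1\to0.\tag{10}$$

Multiply $a$ by a continuous compactly supported cutoff in $(z,\xi)$ that equals $1$ on the ball of radius $L$. By the inequalities of Hölder and Chebyshev, this changes $a_n$ by at most $c/L$ in $L^1$.

The truncated function belongs to $L^1(\mathbb T^d;C_0(\mathbb R^N\times\mathbb R^{N\times d}))$. In that space it lies within $1/L$ of a Lipschitz function $\tilde a(t,z,\xi)$. Consequently,
$$\|R_na_n\|_1\le c/L+c\operatorname{Lip}(\tilde a)\big(1/n+\|R_nz_n\|_1+\|R_n\nabla z_n\|_1\big).$$
Let $n\to\infty$ and then $L\to\infty$. The same argument applies to $b_n$, and (10) follows.

*Step 2. Lipschitz test functions.* Let $\phi\in\mathcal K$, and choose $\psi$ as in (8). By (10) and the self-adjointness of $E_n$,
$$\mathbb E\langle Az_n,\phi\rangle=\mathbb E\int\{a_n\cdot E_n\nabla\phi+b_n\cdot E_n\phi\}\,dt+o(1)=\mathbb E\langle Az_n,\psi\rangle+o(1).$$
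Since $E_n$ is a contraction on $L^p$, we have $\|\psi\|\le\|\phi\|+\varepsilon_n$. Thus (9) gives
$$\mathbb E\langle Az_n,\phi\rangle\le r\|\phi\|+o(1)\quad\text{uniformly for }\phi\in\mathcal K.\tag{11}$$

For $z\in Z$, define
$$\varrho_L(z)=\sup\{\langle Az,\phi\rangle:\phi\in Z,\ \|\phi\|\le1,\ |\nabla\phi|\le L\}.$$
By separability, we can choose test functions that depend measurably on $\omega$ and attain $\varrho_L(z_n(\omega))$ up to $1/n$. After division by $L$, they define an element of $\mathcal K$. Hence (11) yields $\limsup_n\mathbb E\varrho_L(z_n)\le r$ for each fixed $L$.

Choose $L=L(n)\to\infty$ so slowly that $\mathbb E\varrho_{L(n)}(z_n)\le2r$ for large $n$. By Markov's inequality, there are points $\omega_n$ such that $u_n=z_n(\omega_n)$ is bounded in $Z$ and
$$\limsup_n\varrho_L(u_n)\le6r\quad\text{for every }L.\tag{12}$$

*Step 3. Removal of concentrations.* Let $h_n$ be the maximal function attached to $u_n$ in Lemma 2.3. Pass to a subsequence for which
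$$\mu(L)=\lim_n\int_\Omega\min(h_n,L)^p\,dt$$
exists for every positive integer $L$. These numbers increase to a finite limit $\mu(\infty)$. Choose $l_n\to\infty$ so slowly that $\int_\Omega\min(h_n,l_n)^p\to\mu(\infty)$. Then
$$\lim_n\int_\Omega\{\min(h_n,l_n)^p-\min(h_n,L)^p\}\,dt=\mu(\infty)-\mu(L).$$
It follows that the functions $\min(h_n,l_n)^p$ are equi-integrable.

Let $v_n=u_n^{l_n}$ be the Lipschitz truncation. By (1) and Lemma 2.3, the $p'$-th powers of $|a(t,v_n,\nabla v_n)|$ and $|b(t,v_n,\nabla v_n)|$ are equi-integrable. For $\phi\in Z$ with $\|\phi\|\le1$, write
$$\langle Av_n,\phi\rangle=\langle Av_n,\phi-\phi^L\rangle+\langle Av_n-Au_n,\phi^L\rangle+\langle Au_n,\phi^L\rangle.$$

The function $\phi-\phi^L$ is bounded in $Z$ and vanishes, with its gradient, outside a set of measure at most $cL^{-p}$. By equi-integrability, the first term tends to zero as $L\to\infty$, uniformly in $n$ and $\phi$.

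The fluxes of $u_n$ and $v_n$ are bounded in $L^{p'}$ and agree outside sets whose measure tends to zero. For fixed $L$, the second term therefore tends to zero as $n\to\infty$, uniformly in $\phi$.

The third term is at most $c\varrho_L(u_n)$, with $c=c(\Omega,N,p)$. By (12), $\limsup_n\|Av_n\|\le6cr$. □

**Theorem 3.4** (Saddle point theorem). *Every admissible functional $J$ of saddle type satisfies*
$$\inf_{z\in Z}\|J'(z)\|=0.$$

*Proof.* Translations preserve admissibility. We may thus assume that $J(x,0)\ge-M$ and $J(0,y)\le M$ for all $x,y$, with $M>0$.

Let $V_n^1$ and $V_n^2$ be the spans of the $x$-parts and the $y$-parts of the elements of $\Psi_n$. On $V_n^1\times V_n^2$, define
$$I_n(x,y)=\mathbb EJ(x,y)+\frac1{p\varepsilon_n}\big(\|R_n\nabla x\|_p^p-\|R_n\nabla y\|_p^p\big).$$
Then $I_n(x,0)\ge-M$ and $I_n(0,y)\le M$. Given $r>0$, Lemma 2.4 provides $z_n=(x_n,y_n)$ with $\|z_n\|\le6M/r$ and $\|I_n'(z_n)\|\le r$.

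Testing $I_n'(z_n)$ with $(x_n,-y_n)$ and using (1), we obtain
$$\|R_n\nabla x_n\|_p^p+\|R_n\nabla y_n\|_p^p\le c\,\varepsilon_n,$$
where $c$ does not depend on $n$. Now test with $\psi\in\Psi_n$. Since $\|R_n\nabla\psi\|_p\le\varepsilon_n$, Hölder's inequality gives
$$\mathbb E\langle J'(z_n),\psi\rangle\le r\|\psi\|+\|R_n\nabla x_n\|_p^{p-1}+\|R_n\nabla y_n\|_p^{p-1}.$$
Proposition 3.3 yields $\inf\|J'\|\le c_0r$, and $r$ is arbitrary. □

**Corollary 3.5** (Minimax equality). *Let $J$ be admissible. Suppose that there is a nondecreasing function $\sigma:[0,\infty)\to[0,\infty)$ with $\sigma(0+)=0$ such that, for all $(x,y)$,*
$$J(x,y)-\inf_{x'}J(x',y)\le\sigma(\|\partial_xJ(x,y)\|),\qquad\sup_{y'}J(x,y')-J(x,y)\le\sigma(\|\partial_yJ(x,y)\|).$$
*Then $\inf_x\sup_yJ=\sup_y\inf_xJ$.*

*Proof.* The hypotheses imply that $J$ is of saddle type. A point with $\|J'\|\le r$ shows that $0\le\inf\sup J-\sup\inf J\le2\sigma(r)$. Let $r\to0$. □

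When $\sigma$ is quadratic, these are the two-sided Polyak–Łojasiewicz inequalities, studied for smooth finite-dimensional problems in [20].

**Theorem 3.6** (Dense range). *Let $A$ be admissible, and suppose that $\langle Az,z\rangle/\|z\|\to\infty$ as $\|z\|\to\infty$. Then $A(Z)$ is dense in $Z^*$ in the norm topology.*

*Proof.* Let $\ell\in Z^*$ and $0<\delta<1$. Since $\ell$ is the divergence of an $L^{p'}$ field, the operator
$$A_\delta z=Az-\ell-\delta\operatorname{div}(|\nabla z|^{p-2}\nabla z)$$
is admissible. It satisfies $\langle A_\delta z,z\rangle\ge\delta\|z\|^p-c$. Brouwer's theorem gives $z_n\in\operatorname{span}\Psi_n$ such that
$$\mathbb E\langle A_\delta z_n,\psi\rangle+\frac1{\varepsilon_n}\mathbb E\int|R_n\nabla z_n|^{p-2}R_n\nabla z_n\cdot R_n\nabla\psi\,dt=0$$
for all $\psi\in\operatorname{span}\Psi_n$.

Taking $\psi=z_n$, we get $\delta\|z_n\|^p+\varepsilon_n^{-1}\|R_n\nabla z_n\|_p^p\le c$. For $\psi\in\Psi_n$, the second term of the equation is at most $\|R_n\nabla z_n\|_p^{p-1}=o(1)$ in absolute value. Thus Proposition 3.3 applies with every $r>0$, and there is $z_\delta\in Z$ with $\|A_\delta z_\delta\|\le\delta$.

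Then $\langle Az_\delta,z_\delta\rangle\le(\|\ell\|+1)\|z_\delta\|$, so $z_\delta$ is bounded independently of $\delta$. Finally,
$$\|Az_\delta-\ell\|\le\delta+\delta\|z_\delta\|^{p-1}\to0.\qquad\square$$

In particular, a coercive admissible operator with closed range is surjective.

## 4. Higher-order dual formulation

In this section the Sobolev exponent is $2$. As in [5], the letters $p$ and $q$ now denote the higher-order variables.

Let $\mathcal L$ be a finite index set and fix weights $\lambda^j>0$, $j\in\mathcal L$. Let $\hat B^j,\hat E^j$ and $\hat D^j,\hat H^j$ be nonempty compact convex sets in the ranges of $x$ and $y$, respectively. The numerators and denominators are
$$F^j=\int_\Omega\{f^j+\mathcal S(x|\hat B^j)-\mathcal S(y|\hat D^j)\}\,dt,\qquad G^j=\int_\Omega\{g^j-\mathcal S(x|\hat E^j)+\mathcal S(y|\hat H^j)\}\,dt.$$
For a nonnegative vector $\hat m\in\mathbb R^{\mathcal L}$, put
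$$I_{\hat m}=\sum_j\lambda^j\int_\Omega(f^j-\hat m^jg^j)\,dt,\qquad B_{\hat m}=\sum_j\lambda^j(\hat B^j+\hat m^j\hat E^j),\qquad D_{\hat m}=\sum_j\lambda^j(\hat D^j+\hat m^j\hat H^j).$$
The parametric kernel is
$$\Phi_{\hat m}=\sum_j\lambda^j(F^j-\hat m^jG^j)=I_{\hat m}+\int_\Omega\{\mathcal S(x|B_{\hat m})-\mathcal S(y|D_{\hat m})\}\,dt.$$

The higher-order function $\mathfrak H_1(t,z,\nabla z,\hat m,p)$ is differentiable in $p$. The measurable function $p(t)$ takes its values in the same space as the pair $(y,\nabla y)$. We require $\nabla_p\mathfrak H_1\in L^2$ and $\mathfrak H_1-p\cdot\nabla_p\mathfrak H_1\in L^1$, and define $\ell_1\in Y^*$ and $\mathcal C_1\in\mathbb R$ by
$$\langle\ell_1,\phi\rangle=\int_\Omega\nabla_p\mathfrak H_1\cdot(\phi,\nabla\phi)\,dt,\qquad\mathcal C_1=\int_\Omega(\mathfrak H_1-p\cdot\nabla_p\mathfrak H_1)\,dt.$$
In the same way, $\mathfrak H_2$ and $q$ define $\ell_2\in X^*$ and $\mathcal C_2$, with $x$ in place of $y$.

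The primal and dual problems are as follows.

**(P)** Minimize $\hat m$ over $(x,y,\hat m,\zeta,p)$, subject to
$$I_{\hat m}(x,y)+\int_\Omega\{\mathcal S(x|B_{\hat m})-y\cdot\zeta\}\,dt+\mathcal C_1\le0,\tag{13}$$
$$\mathcal E_1:=\partial_yI_{\hat m}(x,y)-\zeta+\ell_1\le0,\qquad\langle\mathcal E_1,y\rangle\ge0,\qquad\zeta(t)\in D_{\hat m}.\tag{14}$$

**(D)** Maximize $\hat n$ over $(u,v,\hat n,w,q)$, subject to
$$I_{\hat n}(u,v)+\int_\Omega\{u\cdot w-\mathcal S(v|D_{\hat n})\}\,dt+\mathcal C_2\ge0,\tag{15}$$
$$\mathcal E_2:=\partial_xI_{\hat n}(u,v)+w+\ell_2\ge0,\qquad\langle\mathcal E_2,u\rangle\le0,\qquad w(t)\in B_{\hat n}.\tag{16}$$

Here $\hat m,\hat n$ are nonnegative and $\zeta,w$ are measurable. The signs of $\mathcal E_1,\mathcal E_2$ refer to their values on nonnegative test functions. We denote the sets of feasible values $\hat m$ and $\hat n$ by $\mathcal P$ and $\mathcal D$.

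This pair is a variant of the parametric model of [5], and keeps only the constraints used in the weak duality proof there. The end-velocity conditions and the restrictions $x\ge0$, $v\ge0$ are omitted. The equations $\mathcal F^j=\hat m^j\mathcal G^j$ of [5] are replaced by their weighted sum, imposed as an inequality, and likewise in the dual. In addition, the differential constraints are imposed in weak form, and the higher-order term may act on $\nabla\phi$ as well as on $\phi$.

We make three standing assumptions.

**(A1)** The functionals $\int f^j$ and $\int g^j$ are admissible with exponent $2$.

**(A2)** $1+\|(\int g^j)'(z)\|\le c\,G^j(z)$ for all $z$ and $j$.

**(A3)** There is a nondecreasing function $\varpi$ with $\varpi(s)=o(s)$ as $s\to0$ such that, for all $z$, $\hat m$ and $\ell\in Y^*$, some $p$ gives $\ell_1=\ell$ and $|\mathcal C_1|\le\varpi(\|\ell\|)$. The same holds for $\mathfrak H_2$ and $X^*$.

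Assumption (A2) holds for positive constant denominators, and for the denominator $\int(y^2+5)$ used in [5].

To check (A3), write $\langle\ell,\phi\rangle=\int\xi\cdot\nabla\phi$ with $\|\xi\|_2=\|\ell\|$, and solve $\nabla_p\mathfrak H_1=(0,\xi)$ pointwise. For $\mathfrak H_1=\pm|p|^4$, this gives $\varpi(s)=cs^{4/3}$. More generally, let $\mathfrak H_1$ be $C^2$, let it vanish together with $\nabla_p\mathfrak H_1$ at $p=0$, and let its Hessian in $p$ and the inverse of that Hessian be uniformly bounded. Hadamard's inverse function theorem then gives a measurable solution with $|p|\le c|\xi|$, so $\varpi(s)=cs^2$.

The first theorem follows the argument of [5]. Its hypotheses are the higher-order pseudoinvexity conditions of that paper, written for the present pair.

**Theorem 4.1** (Weak duality). *Let $(x,y,\hat m,\zeta,p)$ and $(u,v,\hat n,w,q)$ be feasible. Suppose that there are maps $\eta_1:X\to X$ and $\eta_2:Y\to Y$ such that, for all $x'\in X$ and $y'\in Y$:*

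(i) *$\eta_1(x')+u\ge0$ and $\eta_2(y')+y\ge0$;*

(ii) *$\langle\mathcal E_2,\eta_1(x')\rangle\ge0$ implies $I_{\hat n}(x',v)+\int x'\cdot w\ge I_{\hat n}(u,v)+\int u\cdot w+\mathcal C_2$;*

(iii) *$\langle\mathcal E_1,\eta_2(y')\rangle\le0$ implies $I_{\hat m}(x,y')-\int y'\cdot\zeta\le I_{\hat m}(x,y)-\int y\cdot\zeta+\mathcal C_1$.*

*Then*
$$\Phi_{\hat n}(\cdot,v)\ge0,\qquad\Phi_{\hat m}(x,\cdot)\le0.\tag{17}$$
*Moreover, $\hat m\le\hat n$ componentwise is possible only if $\hat m=\hat n$.*

*Proof.* By (i) and (16),
$$\langle\mathcal E_2,\eta_1(x')\rangle=\langle\mathcal E_2,\eta_1(x')+u\rangle-\langle\mathcal E_2,u\rangle\ge0.$$
Hypothesis (ii), constraint (15) and the inequality $x'\cdot w\le\mathcal S(x'|B_{\hat n})$ give $\Phi_{\hat n}(x',v)\ge0$. The other half of (17) follows in the same way from (i), (iii), (13) and (14). Subtracting at $(x,v)$, we obtain
$$\sum_j\lambda^j(\hat m^j-\hat n^j)G^j(x,v)\ge0.$$
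Since $G^j>0$, the last assertion follows. □

The next theorem uses no convexity or invexity assumption. We write $\hat m>0$ when all components are positive, and $\mathbf 1=(1,\dots,1)$.

**Theorem 4.2** (No gap). *Assume (A1)–(A3). If $\hat m>0$ and $\Phi_{\hat m}$ is of saddle type, then $\hat m\in\overline{\mathcal P}\cup\overline{\mathcal D}$.*

*Proof.* Let $r>0$ be small; the constants below do not depend on $r$. In every $F^j$ and $G^j$, replace the support functions by their regularizations with $\delta=r^2$. Denote the resulting parametric kernel by $J_{\hat m}$. It is admissible, and by (2) it differs from $\Phi_{\hat m}$ by at most $cr^2$. Hence it is of saddle type, and Theorem 3.4 gives $z=(x,y)$ with $\|J_{\hat m}'(z)\|\le r$.

Put $s=r/\sum_j\lambda^jG^j(z)$ and $\hat m_\pm=\hat m\pm s\mathbf 1$. By (A2), $s\le cr$, so $\hat m_\pm>0$ for small $r$. The regularized support functions have uniformly bounded gradients. Using (A2) again, we get
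$$\Phi_{\hat m_\pm}(z)=\Phi_{\hat m}(z)\mp r,\qquad\|J_{\hat m_\pm}'(z)\|\le r+cs\sum_j\lambda^jG^j(z)\le cr.\tag{18}$$

Suppose first that $\Phi_{\hat m}(z)\le0$. Define
$$\zeta=\sum_j\lambda^j\{\nabla\mathcal S_\delta(y|\hat D^j)+\hat m_+^j\nabla\mathcal S_\delta(y|\hat H^j)\}.$$
By (2), $\zeta(t)\in D_{\hat m_+}$ and $y\cdot\zeta\ge\mathcal S(y|D_{\hat m_+})-cr^2$. Also, $\partial_yJ_{\hat m_+}(z)=\partial_yI_{\hat m_+}(z)-\zeta$.

By (A3) and (18), there is $p$ with $\ell_1=-\partial_yJ_{\hat m_+}(z)$ and $|\mathcal C_1|\le\varpi(cr)$. Then $\mathcal E_1=0$, so (14) holds at $\hat m_+$. The left-hand side of (13) is at most
$$-r+cr^2+\varpi(cr),$$
which is negative for small $r$. Thus $\hat m_+\in\mathcal P$.

If $\Phi_{\hat m}(z)>0$, take $(u,v)=(x,y)$ and
$$w=\sum_j\lambda^j\{\nabla\mathcal S_\delta(x|\hat B^j)+\hat m_-^j\nabla\mathcal S_\delta(x|\hat E^j)\}.$$
Choose $q$ with $\ell_2=-\partial_xJ_{\hat m_-}(z)$ and $|\mathcal C_2|\le\varpi(cr)$. Then $\mathcal E_2=0$, and the left-hand side of (15) is at least $r-cr^2-\varpi(cr)>0$. Thus $\hat m_-\in\mathcal D$.

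In both cases, $\hat m$ lies within $cr$ of $\mathcal P\cup\mathcal D$. Let $r\to0$. □

A point of $\overline{\mathcal P}$ is *weakly efficient* if no point of $\overline{\mathcal P}$ is smaller in every component. For $\overline{\mathcal D}$, replace "smaller" by "larger". The value of any weakly efficient solution of (P) or (D) has the corresponding property.

**Theorem 4.3** (Strong and converse duality). *Assume (A1)–(A3), and let $\Phi_{\hat m}$ be of saddle type for every $\hat m>0$.*

(i) *Every positive weakly efficient point of $\overline{\mathcal P}$ belongs to $\overline{\mathcal D}$.*

(ii) *Every positive weakly efficient point of $\overline{\mathcal D}$ belongs to $\overline{\mathcal P}$.*

(iii) *If no primal value is smaller than a dual value in every component, then $\overline{\mathcal P}$ and $\overline{\mathcal D}$ have the same positive weakly efficient points.*

*Proof.* Let $\bar m>0$ be weakly efficient in $\overline{\mathcal P}$. For small $s>0$, the vector $\bar m-s\mathbf 1$ is positive and does not belong to $\overline{\mathcal P}$. By Theorem 4.2, it belongs to $\overline{\mathcal D}$. Letting $s\to0$ proves (i). Part (ii) follows in the same way, using $\bar m+s\mathbf 1$.

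The hypothesis of (iii) passes to the closures. Hence every point of $\overline{\mathcal P}\cap\overline{\mathcal D}$ is weakly efficient in both sets, and (iii) follows from (i) and (ii). □

**Corollary 4.4.** *Assume (A1)–(A3), and let the denominators $G^j$ be bounded; this includes the nonfractional case. Suppose that (P) and (D) are feasible and that the hypotheses of Theorem 4.1 hold for every feasible pair. Then all conclusions of Theorem 4.3 hold. For a single objective,*
$$\inf\mathcal P=\sup\mathcal D.$$

*Proof.* Since the $G^j$ are bounded, any two kernels $\Phi_{\hat m}$ differ by a bounded functional. By (17), they are all of saddle type, so Theorem 4.3 applies.

For one objective, weak duality gives $0\le\sup\mathcal D\le\inf\mathcal P<\infty$. A number strictly between these two values would contradict Theorem 4.2. □

## 5. Application and examples

**Example 5.1.** Let $x,y$ be scalar, and take one objective with
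$$f=|\nabla x|^2-|\nabla y|^2+W(t,x,\nabla x,y,\nabla y)+\psi_1(t)x+\psi_2(t)y,\qquad g=y^2+5.$$
Here $\psi_1,\psi_2\in L^2(\Omega)$, and $W$ is any bounded admissible integrand. Let $\hat E=\hat H=\{0\}$, let $\hat B,\hat D$ be compact intervals, and take $\mathfrak H_1=-|p|^4$ and $\mathfrak H_2=|q|^4$.

Assumptions (A1)–(A3) hold. By Poincaré's inequality, $\Phi_{\hat m}(\cdot,0)$ is bounded below and $\Phi_{\hat m}(0,\cdot)$ is bounded above. Thus every positive number is a limit of primal values or of dual values. This remains true for $W=K\cos(\partial_1x)\cos(\partial_1y)$ with $K>2$, where $f$ is neither convex in $\nabla x$ nor concave in $\nabla y$.

**Example 5.2.** The higher-order terms cannot be removed from Theorem 4.2. Take $f=4+\arctan y-\arctan x$ and $g=1$, with all four convex sets equal to $\{0\}$. Every $\Phi_{\hat m}$ is bounded, hence of saddle type. If $\mathfrak H_1=\mathfrak H_2=0$, both problems are infeasible, because $f_y>0$ and $f_x<0$.

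**Example 5.3.** "Dense" cannot be replaced by "surjective" in Theorem 3.6. Take $\Omega=(0,2)$, exponent $2$ and $b=0$, and identify $\mathbb R^N=\mathbb R^2$ with $\mathbb C$. Let $C=\{e^{\mathrm i\vartheta}:|\vartheta|\le3\}$.

Choose a continuous $1$-periodic function $\vartheta_0$ with $|\vartheta_0|\le3$ and $\int_0^1e^{\mathrm i\vartheta_0}=0$. For instance, take $\vartheta_0(s)=j_0\sin2\pi s$, where $j_0\approx2.405$ is the first positive zero of the Bessel function $J_0$. Define
$$\vartheta(t,z)=\vartheta_0(4^{n+1}t)\quad\text{for }4^{-n}\le|z|\le2\cdot4^{-n},\quad n\ge1.$$
Interpolate linearly in $|z|$ between these annuli, and keep $\vartheta$ independent of $z$ for $|z|\ge1/2$.

While a solution of $\dot z=e^{\mathrm i\vartheta(t,z)}$ stays in the $n$-th annulus, its net displacement is at most $4^{-n-1}$. Thus no solution crosses any of these annuli.

Put $\beta=|z|+\operatorname{dist}(\xi,C)$, and define
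$$a(t,z,\xi)=\begin{cases}\min(1,\beta)\big(\xi-e^{\mathrm i|z|\vartheta(t,z)/\beta}\big),&t<1,\\ \max(0,1-1/|\xi|)\,\xi,&t>1.\end{cases}$$
The exponent is taken to be $0$ when $z=0$, and $a(t,z,0)=0$ for $t>1$. The function $a$ is continuous in $(z,\xi)$ and has linear growth. Since $a\cdot\xi\ge|\xi|^2-|\xi|$ for $|\xi|\ge2$, the operator $A$ is admissible and coercive.

Suppose that $Az=0$. Then $a(t,z,\dot z)$ equals a constant $\gamma$ almost everywhere.

If $\gamma\ne0$, the component of $\dot z$ in the direction of $\gamma$ is greater than $-1$ on $(0,1)$ and greater than $1$ on $(1,2)$. This contradicts $z(0)=z(2)$.

If $\gamma=0$, then $\dot z\in C$ a.e. on $(0,1)$. Hence $\beta=|z|$ there, and $\dot z=e^{\mathrm i\vartheta(t,z)}$ a.e. where $z\ne0$. Since $z(0)=0$ and no annulus can be crossed, $z$ vanishes on $(0,1)$. This contradicts $0\notin C$. Therefore $0\notin A(Z)$.

## 6. Conclusion

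For variational integrals of standard growth with zero Dirichlet data, saddle geometry alone produces almost stationary points. For divergence-form systems in the same setting, coercivity alone produces approximate solutions in norm.

Under (A1)–(A3) and the saddle type condition, the pair (P), (D) consequently has no gap at positive values. Generalized convexity is needed only for weak duality. The conclusions concern closures of value sets, and we do not assert attainment. The proof uses higher-order terms that act on gradients. It does not cover the purely pointwise higher-order terms, the sign restrictions or the end-velocity conditions of [5].
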